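# WHEN A HYPERPRIOR DESTROYS POSTERIOR CONSISTENCY IN SELECTION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a selection model with a Dirichlet process prior on the weight function, the known consistency theorem requires a base measure with a heavy lower tail, and a hyperprior on the base measure has served to meet this requirement. It is shown that the requirement is unnecessary and that the hyperprior can itself cause inconsistency. Under a mild moment condition on the prior for the parametric part, every Dirichlet process prior of full support is weakly consistent at every weight function, even when all Kullback-Leibler neighborhoods are null. A mixture of these priors, all with the same total mass, can be inconsistent, and an integral test decides when. For probit centering with a normal hyperprior on the location, the test asks for a finite second moment in the lower tail of the data. For Student populations the limit points of the posterior are identified. They are step function fits, and if the tail is heavy enough the posterior concludes that almost nothing went unobserved.

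*Key words and phrases:* Dirichlet process, hyperprior, integral test, posterior inconsistency, selection model, weight function.

## 1. Introduction

Let $X_1,\ldots,X_N$ be drawn independently from a density $f(x|\theta)$, and let each $X_i$ be reported with probability $w(X_i)$, where the weight function $w$ is nondecreasing and unknown. Lee and Berger (2001) gave $w$ a Dirichlet process prior whose base measure $\alpha(\cdot|\eta)$ expresses a parametric guess. They noticed that the data may admit two competing explanations, one near the truth and one with an almost constant weight function, and called this *practical nonidentifiability*.

Lee (2001) proved weak consistency of the posterior by verifying the Kullback-Leibler condition of Schwartz (1965) and Barron (1988). His key assumption, C4, is that $\int f(x|\theta_0)/\alpha^2(x)\,dx<\infty$, where $\alpha(x)$ is the base mass to the left of $x$. In his normal example this forces the variance of the base measure to exceed twice that of the population, and a hyperprior on $\eta$ is used to remove the restriction. Within the Kullback-Leibler theory a hyperprior can only help, since it suffices that the good values of $\eta$ have positive probability. We ask whether it really does help.

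Related work is of two kinds. For directly observed discrete data, Freedman and Diaconis (1983) showed that mixtures of Dirichlet priors are consistent when the total mass is bounded, and can fail otherwise. Linero (2026) describes the failures caused by a prior on the total mass, and Diaconis and Freedman (1986) obtained inconsistency for a location parameter. On the positive side, Salomond (2014) overcame a failure of the Kullback-Leibler condition for monotone densities by truncating the true density, and Kleijn and Zhao (2019) gave general sufficient conditions that replace it. Here the model is dominated, the total mass is constant, the object estimated is the distribution of the data, and the condition obtained is both necessary and sufficient.

We prove three results. First, a single Dirichlet process prior needs neither C4 nor any condition on the true weight function. Second, consistency of a mixture is decided by an integral test, which some ordinary hyperpriors fail although every component of the mixture is consistent. Third, for Student populations we find where the posterior goes. In the extreme case it settles on the second explanation of Lee and Berger.

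All three come from one observation. The weight function must put appreciable mass below the smallest observation. The prior probability of doing so may be smaller than any exponential in the sample size, so the usual lower bound on the marginal likelihood is false. For a fixed base measure, however, every explanation of the data pays this price, and it cancels. A hyperprior lets the model reduce the price by moving the base measure toward the smallest observation, and then little base mass remains where the rest of the data lie.

## 2. Notation and Models

### 2.1. The selection model

Let $\mathcal X$ be the real line or an open interval unbounded on the right, and let $\Theta$ be an open subset of a Euclidean space. The Lebesgue densities $f(x|\theta)$ are jointly measurable and have support $\mathcal X$. Their distribution functions, hazard rates and cumulative hazards are $F$, $h=f/(1-F)$ and $\Lambda=-\log(1-F)$. The weight function belongs to the set $\mathcal W$ of distribution functions on $\mathcal X$. A distribution function and its measure are denoted by the same letter. A selected observation has distribution $P_{\theta,w}$, with density

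$$f^w(x|\theta)=\frac{w(x)f(x|\theta)}{v(\theta,w)},\qquad v(\theta,w)=\int w(x)f(x|\theta)\,dx. \tag{1}$$

At the true value $(\theta_0,w_0)$ we write $P_0$, $F_0$, $p_0$ and $v_0$ for this distribution, its distribution function, its density and $v$. We put $Pg=\int g\,dP$ and let $K(P,Q)$ be the Kullback-Leibler divergence.

### 2.2. Sampling plans

The successive selected values $Y_1,Y_2,\ldots$ are i.i.d. from $P_0$. Put $M_n=\min_{i\le n}Y_i$. The number $N$ of draws is unknown. In the negative binomial plan, $n$ is fixed. In the binomial plan, $N$ has a fixed true value $N_0$ and a prior proportional to $N^{-\gamma}$, with $\gamma\ge1$. For a prior $\Pi$ on $(\theta,w)$, the posterior is $\Pi_n(S)=R_n(S)/R_n$, where $R_n=R_n(\Theta\times\mathcal W)$ and

$$R_n(S)=\int_S m_n(v(\theta,w))\prod_{i=1}^n\frac{f^w(Y_i|\theta)}{p_0(Y_i)}\,d\Pi .$$

In the first plan $m_n=1$. In the second,

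$$m_n(v)=n^\gamma\sum_{N\ge n}N^{-\gamma}\binom Nn v^n(1-v)^{N-n}=E\,(N^*/n)^{1-\gamma},$$

where $N^*$ is the number of Bernoulli$(v)$ trials needed for $n$ successes. By Jensen's inequality, both plans satisfy

$$v^{\gamma-1}\le m_n(v)\le1. \tag{2}$$

As $N_0$ increases along one infinite sequence of draws, $n$ runs through all positive integers. Almost sure statements as $n\to\infty$ therefore cover both plans.

### 2.3. The prior distribution

Let $\theta\sim\pi$ and, independently,

$$\eta\sim\mu,\qquad w\,|\,\eta\sim D_{A\cdot H(\cdot|\eta)} .$$

Here $\pi$, $\mu$ and $H(\cdot|\eta)$ are probability measures, $A>0$ is a constant, and $D_\alpha$ is the Dirichlet process with base measure $\alpha$. A single Dirichlet process corresponds to a degenerate $\mu$. Put $\bar H(y)=\int H(y|\eta)\mu(d\eta)$.

A *family* $\mathcal I=\{I_1,\ldots,I_k\}$ is a finite collection of disjoint, nondegenerate, compact intervals in $\mathcal X$. Its *cost* is

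$$c_{\mathcal I}(y)=-\log\left\{\frac1{\bar H(y)}\int H(y|\eta)\prod_{j=1}^kH(I_j|\eta)\,\mu(d\eta)\right\}. \tag{3}$$

The empty family has cost zero. If $T_0,T_1,\ldots$ are i.i.d. from $H(\cdot|\eta)$ given $\eta$, then

$$e^{-c_{\mathcal I}(y)}=\Pr(T_1\in I_1,\ldots,T_k\in I_k\mid T_0\le y).$$

## 3. Main Results

**Definition 1.** The posterior is *consistent* at $P_0$ if $\Pi_n(P_{\theta,w}\in U)\to1$ a.s. for every weak neighborhood $U$ of $P_0$.

**Definition 2.** Selection is *visible* on a compact interval $I$ if $P_0(I)>0$ and $P_0$ conditioned on $I$ lies outside the weak closure of the distributions $F(\cdot|\theta)$, $\theta\in\Theta$, conditioned on $I$.

**General Assumptions** (those of Lee (2001))

G1: Every $H(\cdot|\eta)$ has support $\mathcal X$.

G2: The support of $\pi$ is $\Theta$.

G3: As $\theta\to\theta_0$, both $\int f(x|\theta_0)\,|\log\{f(x|\theta_0)/f(x|\theta)\}|\,dx$ and $\int|f(x|\theta)-f(x|\theta_0)|\,dx$ tend to zero.

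**Additional Assumptions**

B1: $\int\Lambda(t|\theta)^3\pi(d\theta)<\infty$ for every $t\in\mathcal X$.

B2: There are $t\in\mathcal X$, $0<r\le1$ and $C<\infty$ such that $\int H(y|\eta)H(t|\eta)^{-1-r}\mu(d\eta)\le C\bar H(y)$ for all $y\le t$.

Neither B1 nor B2 involves the truth. Assumption B2 is automatic for a single Dirichlet process.

**Theorem 1.** *Let $w\sim D_{A\cdot H}$, and assume G1–G3 and B1. Then the posterior is consistent at $P_0$ for every $w_0\in\mathcal W$. Moreover, $\log R_n=\log H(M_n)+o(n)$ a.s.*

The next proposition shows that this cannot be obtained from the Kullback-Leibler condition.

**Proposition 1.** *Let $w\sim D_{A\cdot H}$ and assume G1. Suppose that $P_0|\log\{f(\cdot|\theta)/f(\cdot|\theta_0)\}|<\infty$ for all $\theta$ and that $P_0(1/H)=\infty$. Then $K(P_0,P_{\theta,w})=\infty$ with prior probability one.*

For mixtures, consider the condition

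$$\int\min\left\{c_{\mathcal I}(y),\frac1{F_0(y)}\right\}dP_0(y)<\infty. \tag{4}$$

**Theorem 2.** *Assume G1–G3, B1 and B2.*

*(i) If (4) holds for every family $\mathcal I$, the posterior is consistent at $P_0$.*

*(ii) If (4) fails for a family on each of whose intervals selection is visible, then $P_0$ has a weak neighborhood $U$ such that*
$$\liminf_n\, n^{-1}\log\Pi_n(P_{\theta,w}\in U)=-\infty\quad a.s.$$

*In particular, if selection is visible on every interval, the posterior is consistent if and only if (4) holds for every family.*

**Remark.** If $P_0|\log H(\cdot|\eta)|<\infty$ with positive $\mu$ probability, then G1–G3 alone imply consistency. This condition is much weaker than C4. Thus B1 and B2 are not needed in the cases covered by Lee's theorems.

To apply the test, take $\mathcal X=R$, $\eta=(a,b)$ and

$$H(y|\eta)=\Psi\Big(\frac{y-a}b\Big),\qquad a\,|\,b\sim N(a_0,b^2/\kappa),\quad\kappa>0.$$

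We consider three versions, of which the last is the hyperprior in Lee's normal example.

(a) $\Psi$ is the logistic distribution function and $b$ is fixed.

(b) $\Psi$ is the standard normal distribution function $\Phi$ and $b$ is fixed.

(c) $\Psi=\Phi$ and $b^{-2}$ has a gamma distribution.

**Corollary 1.** *Assume G2, G3 and B1. Prior (a) is consistent for every $w_0$. Priors (b) and (c) are consistent if, respectively,*
$$\int_{-\infty}^0y^2\,dP_0(y)<\infty\qquad\text{and}\qquad\int_{-\infty}^0\log(1+|y|)\,dP_0(y)<\infty .$$
*If selection is visible on at least one interval, these conditions are also necessary.*

We next describe what the posterior does under prior (b). Let $\mathcal U_k$ be the set of step functions

$$u=u_0+\sum_{j=1}^ku_j1_{[s_j,\infty)},\qquad u_j>0,\quad\sum_{j=0}^ku_j=1,\quad s_1<\cdots<s_k\ \text{in }\mathcal X.$$

Formula (1) also defines $f^u$ and $P_{\theta,u}$. The only member of $\mathcal U_0$ is $u=1$, which means no selection. For $0<z<\infty$, let $\mathcal Q(z)\subset R\times L_1$ consist of the pairs $(\theta,f^u(\cdot|\theta))$ obtained by minimizing

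$$K(P_0,P_{\theta,u})-\frac z{\kappa+k+1}\qquad\text{over }k\ge0,\ \theta\in R,\ u\in\mathcal U_k. \tag{5}$$

Let $\mathcal Q(\infty)$ consist of the pairs $(\theta,f(\cdot|\theta))$ that minimize $K(P_0,F(\cdot|\theta))$. Put $Z_n=M_n^2/(2b^2n)$.

**Theorem 3.** *Let $f(x|\theta)=t_\nu(x-\theta)$, $\theta\in R$, be the Student location family with $\nu>0$ degrees of freedom. Let $\pi$ satisfy G2 and have a finite absolute moment of some positive order. Use prior (b), and suppose that $w_0>0$ everywhere. For $0<z\le\infty$, the set $\mathcal Q(z)$ is nonempty and compact, and none of its densities is $p_0$. With probability one, the following hold along every subsequence on which $Z_n$ has a limit $z\in[0,\infty]$.*

*(i) If $z=0$, the posterior probability of every $L_1$ neighborhood of $p_0$ tends to one.*

*(ii) If $z>0$, the posterior probability that $(\theta,f^w(\cdot|\theta))$ lies in any given neighborhood of $\mathcal Q(z)$ tends to one.*

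*(iii) If $z=\infty$, the posterior distributions of $v(\theta,w)$ and of $N/n$ converge to the point mass at one.*

**Normal Example.** Let the population be $N(m,\sigma^2)$, with the normal-inverse gamma prior. Since $\Lambda(t|\theta)\le C\{1+(t-m)^2/\sigma^2\}$, B1 holds. By Theorem 1, every normal base measure gives consistency at every truth. Thus neither the restriction $b^2>2\sigma_0^2$ in Lee (2001) nor the hyperprior is needed. If the true population is $N(0,1)$, $w_0=\Phi$ and $H=N(0,b^2)$ with $b^2<1/2$, then Proposition 1 applies, and almost every density in the prior is at infinite divergence from the truth.

**Student Example.** Take the family and the prior $\pi$ of Theorem 3. The function $\log t_\nu$ is Lipschitz and $\Lambda(t|\theta)\le C\log(2+|\theta|)$, so G3 and B1 hold.

Selection is always visible on some interval. Otherwise, on each large interval $p_0$ would be proportional to some $f(\cdot|\theta)$ or to a constant, which is the limit as $|\theta|\to\infty$. By analyticity and integrability, $p_0=f(\cdot|\theta)$ for one $\theta$. Then $w_0/v_0=f(\cdot|\theta)/f(\cdot|\theta_0)\to1$ at $-\infty$, which is impossible.

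Hence a probit base measure with any fixed location is consistent at every truth. With a normal prior on that location, however concentrated, the posterior is consistent if and only if $\int_{-\infty}^{-1}|y|^{1-\nu}w_0(y)\,dy<\infty$.

For instance, let $\nu=1$ and $w_0=F(\cdot|\theta_0)^s$ with $s>0$. Then $F_0(y)\sim C|y|^{-1-s}$ as $y\to-\infty$, and there are three cases.

* If $s>1$, the posterior is consistent.
* If $s<1$, then $\sum_n\Pr(Z_n\le z)<\infty$ for every $z$, so $Z_n\to\infty$ a.s. The posterior of $N/n$ converges to one, while $N_0/n\to1+s$.
* If $s=1$, then $Z_n$ has a Fréchet limit law. The Hewitt-Savage law gives $\liminf Z_n=0$ and $\limsup Z_n=\infty$. Since eventually $Z_{n+1}\ge nZ_n/(n+1)$, every $z$ is a limit point. Almost surely the posterior returns infinitely often to the truth and to each of the wrong answers $\mathcal Q(z)$.

## 4. Proofs of Results

We use two known theorems. For the first, see Dupuis and Ellis (1997, Lemma 1.4.3). The second is from Kochen and Stone (1964).

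**Theorem 4.** (*Donsker and Varadhan*) *For probability measures on a compact metric space, $K(P,Q)=\sup_g\{Pg-\log Qe^g\}$. The supremum may be taken over continuous $g$ or over bounded measurable $g$.*

**Theorem 5.** (*Kochen and Stone*) *If $\sum_n\Pr(E_n)=\infty$, then*
$$\Pr(E_n\ \text{infinitely often})\ge\limsup_n\frac{\{\sum_{i\le n}\Pr(E_i)\}^2}{\sum_{i,j\le n}\Pr(E_i\cap E_j)} .$$

We also use two representations of the prior.

* Given $\eta$, we have $w=G/G(\mathcal X)$, where $G$ assigns independent $Gamma(AH(I|\eta),1)$ masses to disjoint sets $I$, and $G(\mathcal X)$ is independent of $w$ (Ferguson (1973)).
* We have $w=\sum_{j\ge0}W_j1_{[T_j,\infty)}$, with $T_j$ as in Section 2.3. The weights are independent of $(\eta,T_0,T_1,\ldots)$, and $(W_0,\ldots,W_k)$ has a positive density on the set where all coordinates are positive and their sum is less than one (Sethuraman (1994)).

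The letter $C$ denotes a positive finite constant that may change from line to line. The first lemma is the numerator bound of Schwartz (1965), modified to carry a weight at the smallest observation.

**Lemma 1.** *Let $\psi\ge0$ satisfy $\int_SP_{\theta,w}\psi\,d\Pi<\infty$. Let $g$ be bounded and measurable, with $P_0g-\log P_{\theta,w}e^g\ge\beta$ on $S$. Then*
$$\limsup_n\,n^{-1}\log\{\psi(M_n)R_n(S)\}\le-\beta\quad a.s.$$

**Proof.** We may assume that $P_0g=0$. Since $\psi(M_n)\le\sum_i\psi(Y_i)$ and $m_n\le1$,

$$E\Big[\psi(M_n)R_n(S)e^{\sum_ig(Y_i)}\Big]\le n\int_SP_{\theta,w}(\psi e^g)\,(P_{\theta,w}e^g)^{n-1}d\Pi\le Cne^{-n\beta}.$$

By Markov's inequality and the Borel-Cantelli lemma, the variable in brackets is eventually at most $n^3e^{-n\beta}$. Finally, $\sum_ig(Y_i)=o(n)$ a.s. ∎

**Lemma 2.** *Let $X\sim Beta(p,q)$ with $p>0$, $q\ge0$ and $p+q\le A$, where $X=1$ if $q=0$. For $r\ge0$ there is $C=C(A,r)$ such that, for all $\lambda\ge0$,*
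$$E(1+|\log X|)^r\le Cp^{-r},\qquad E\big[\min(1,e^\lambda X)(1+|\log X|)^r\big]\le C\frac p{p+q}(1+\lambda)^{r+1}.$$

**Lemma 3.** *Let $w\sim D_{A\cdot H}$, let $I_0,\ldots,I_k$ be disjoint Borel sets, and let $0<x\le1$. Then, with $C=C(A,k)$,*
$$\Pr\{w(I_j)\ge x,\ j=0,\ldots,k\}\le C(1+|\log x|)^{k+1}\prod_{j=0}^kH(I_j).$$

**Lemma 4.** *Let $c\ge0$ be finite and measurable. If $\int\min(c,1/F_0)\,dP_0<\infty$, then $c(M_n)/n\to0$ a.s. Otherwise $\limsup c(M_n)/n=\infty$ a.s.*

Lemmas 2–4 and Proposition 1 are proved in the Appendix. The next two lemmas show that an observation at $y$ costs every explanation the factor $\bar H(y)$, and that explanations in which $w$ increases on given intervals pay more.

**Lemma 5.** *For $r\ge0$ and $y\le t$, with $C=C(A,r)$,*
$$E\big[(1+|\log w(y)|)^rf^w(y|\theta)\,\big|\,\theta,\eta\big]\le C\,h(y|\theta)\{1+\Lambda(t|\theta)\}^{r+1}\frac{H(y|\eta)}{H(t|\eta)^{1+r}}.$$

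**Proof.** Put $X=w(y)/w(t)$. Monotonicity gives $v(\theta,w)\ge w(s)\{1-F(s|\theta)\}$ for every $s$. Using this at $s=y$ and at $s=t$, together with $f\le h$, we get

$$f^w(y|\theta)\le h(y|\theta)\min\{1,e^{\Lambda(t|\theta)}X\}. \tag{6}$$

Given $\eta$, the variables $X$ and $w(t)$ are independent and have beta distributions. The mean of $X$ is $H(y|\eta)/H(t|\eta)$, and the first parameter of $w(t)$ is $AH(t|\eta)$. Now use $1+|\log w(y)|\le(1+|\log X|)(1+|\log w(t)|)$ and the two bounds of Lemma 2. ∎

**Lemma 6.** *Assume G1, B1 and B2. Let $s\in\mathcal X$ and $0<\delta\le1$. Let $\mathcal I$ consist of $k\ge0$ disjoint nondegenerate intervals in $(s,\infty)$, not necessarily compact, and define $c_{\mathcal I}$ by (3). Put*
$$S(\mathcal I,s,\delta)=\{(\theta,w):w(I_j)\ge\delta w(s),\ j=1,\ldots,k\}.$$
*Then, for some $\rho>0$,*

$$\int_{S(\mathcal I,s,\delta)}P_{\theta,w}\big(e^{\rho c_{\mathcal I}}/\bar H\big)\,d\Pi<\infty. \tag{7}$$

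*In particular, $\int P_{\theta,w}(1/\bar H)\,d\Pi<\infty$.*

**Proof.** Take $t$ and $r$ from B2. We first show that

$$\iint\frac{(1+|\log w(y)|)^r}{\bar H(y)}f^w(y|\theta)\,dy\,d\Pi<\infty. \tag{8}$$

The integral of $h(y|\theta)$ over $y\le t$ is $\Lambda(t|\theta)$. So, by Lemma 5 and B2, the region $y\le t$ contributes at most $C\int\{1+\Lambda(t|\theta)\}^{r+2}\pi(d\theta)$, which is finite by B1. By Lemma 2, the region $y>t$ contributes at most

$$E(1+|\log w(t)|)^r/\bar H(t)\le C\int H(t|\eta)^{-r}\mu(d\eta).$$

This is finite by B2 with $y=t$, and (8) follows.

Now put $\rho=r/(k+1+r)$ and $L(y)=\exp\{c_{\mathcal I}(y)/(k+1+r)\}\ge1$. Write (7) as an integral over $(y,\theta,w)$ and divide it into three parts.

On $y>s$, both $c_{\mathcal I}$ and $1/\bar H$ are bounded, by G1. This part is finite.

On $y\le s$ and $|\log w(y)|>L(y)$, we have $e^{\rho c_{\mathcal I}(y)}=L(y)^r\le|\log w(y)|^r$. This part is finite by (8).

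On $y\le s$ and $|\log w(y)|\le L(y)$, membership in $S(\mathcal I,s,\delta)$ implies that $w(y),w(I_1),\ldots,w(I_k)$ are all at least $\delta e^{-L(y)}$. By Lemma 3 and (3), this event has prior probability at most

$$CL(y)^{k+1}\bar H(y)e^{-c_{\mathcal I}(y)}=C\bar H(y)e^{-\rho c_{\mathcal I}(y)}.$$

By (6) and the independence of $\theta$ and $w$, the third part is at most $C\int\Lambda(s|\theta)\pi(d\theta)<\infty$. ∎

We turn to the denominator.

**Lemma 7.** *For each integer $m\ge1$ there are $k\le m-1$ and $u\in\mathcal U_k$ with $K(P_0,P_{\theta_0,u})\le4/(v_0m^2)$.*

**Proof.** Define $\sqrt u=\min\{\lfloor m\sqrt{w_0}\rfloor+1,m\}/m$. Then $u\in\mathcal U_k$ for some $k\le m-1$, and $0\le\sqrt u-\sqrt{w_0}\le1/m$. Applying $\log x\le x-1$ twice,

$$K(P_0,P_{\theta_0,u})=P_0\log\frac{w_0}u+\log\frac{v(\theta_0,u)}{v_0}\le\frac1{v_0}\int\frac{(u-w_0)^2}u\,f(x|\theta_0)\,dx\le\frac4{v_0m^2}.\qquad∎$$

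**Lemma 8.** *Assume G1 and G2. Suppose that $P_0|\log\{f(\cdot|\theta)/f(\cdot|\theta_1)\}|$ and $\|f(\cdot|\theta)-f(\cdot|\theta_1)\|_1$ tend to zero as $\theta\to\theta_1$. Let $u\in\mathcal U_k$ have $K(P_0,P_{\theta_1,u})<\infty$, and let $\epsilon>0$. Then there is a family $\mathcal I$ of $k$ intervals such that, a.s. for all large $n$,*
$$R_n\ge\bar H(M_n)\exp\big[-c_{\mathcal I}(M_n)-n\{K(P_0,P_{\theta_1,u})+\epsilon\}\big].$$

Under G3 the hypothesis on $\theta_1$ holds at $\theta_1=\theta_0$, because $p_0\le f(\cdot|\theta_0)/v_0$.

**Proof.** For small $\delta>0$, let $I_j=[s_j-\delta,s_j]$. Let $E_y$ be the event that $T_0\le y$, that $T_j\in I_j$ for $1\le j\le k$, and that $W_j\ge(1-\delta)u_j$ for $0\le j\le k$. Its prior probability is $C\bar H(y)e^{-c_{\mathcal I}(y)}$, with $C>0$ not depending on $y$. On $E_y$,

$$w(x)\ge(1-\delta)u(x)\quad(x\ge y),\qquad w(x)\le u(x+\delta)+\delta\quad(x\in\mathcal X).$$

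Fix $y_0$ with $F_0(y_0)>0$. By these inequalities we can choose $\delta$ with $1-\delta\ge e^{-\epsilon/4}$, and a neighborhood $V$ of $\theta_1$, so that the following hold for $\theta\in V$ and $y\le y_0$, on $E_y$:

* $v(\theta,w)\le e^{\epsilon/4}v(\theta_1,u)$;
* $v(\theta,w)$ is bounded away from zero;
* $P_0|\log\{f(\cdot|\theta)/f(\cdot|\theta_1)\}|\le\epsilon/4$.

Eventually $M_n\le y_0$. Restricting $R_n$ to $\theta\in V$ and $E_{M_n}$, and using (2),

$$R_n\ge C\bar H(M_n)e^{-c_{\mathcal I}(M_n)-n\epsilon/2}\prod_{i=1}^n\frac{f^u(Y_i|\theta_1)}{p_0(Y_i)}\int_V\prod_{i=1}^n\frac{f(Y_i|\theta)}{f(Y_i|\theta_1)}\,\pi(d\theta).$$

By the strong law, the first product is $\exp\{-nK(P_0,P_{\theta_1,u})+o(n)\}$. By Jensen's inequality for $\pi$ conditioned on $V$, followed by the strong law, the integral is at least $\exp\{-n\epsilon/4+o(n)\}$. ∎

From now on write

$$\ell_n(S)=n^{-1}\log\{R_n(S)/\bar H(M_n)\},\qquad\ell_n=\ell_n(\Theta\times\mathcal W),$$

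so that $n^{-1}\log\Pi_n(S)=\ell_n(S)-\ell_n$. Lemma 8 with $u=1$ and $\theta_1=\theta_0$ gives, for every hyperprior,

$$\liminf_n\ell_n\ge-K(P_0,F(\cdot|\theta_0))\ge\log v_0\quad a.s. \tag{9}$$

**Proof of Theorem 2.** (i) Lemmas 4, 7 and 8 give $\liminf\ell_n\ge0$ a.s. The complement of a weak neighborhood of $P_0$ is covered by finitely many sets $S=\{P_{\theta,w}g\le P_0g-\epsilon\}$, with $|g|\le1$ and $\epsilon>0$. Hoeffding's inequality $\log Pe^{\epsilon g}\le\epsilon Pg+\epsilon^2/2$ shows that

$$P_0(\epsilon g)-\log P_{\theta,w}e^{\epsilon g}\ge\epsilon^2/2\quad\text{on }S.$$

By Lemma 6 we may take $\psi=1/\bar H$ in Lemma 1. Thus $\limsup\ell_n(S)\le-\epsilon^2/2$, and $\Pi_n(S)\to0$ a.s.

(ii) Let $\mathcal I$ be the given family, and let $s\in\mathcal X$ lie to the left of its intervals. We claim that

$$\{P_{\theta,w}\in U\}\subset S(\mathcal I,s,\delta)$$

for some weak neighborhood $U$ of $P_0$ and some $\delta>0$. If not, there are an index $j$ and a sequence $P_{\theta_m,w_m}\to P_0$ with $w_m(s)>0$ and $w_m(I_j)/w_m(s)\to0$. The ratio of the largest to the smallest value of $w_m$ on $I_j$ then tends to one. So the distributions $P_{\theta_m,w_m}$ and $F(\cdot|\theta_m)$, conditioned on $I_j$, merge in total variation. The former converge weakly to $P_0$ conditioned on $I_j$, since $P_0$ has no atoms and $P_0(I_j)>0$. This contradicts visibility and proves the claim.

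Lemma 6, and Lemma 1 with $g=0$, now give

$$\limsup_n\{\ell_n(P_{\theta,w}\in U)+\rho\,c_{\mathcal I}(M_n)/n\}\le0\quad a.s.$$

The conclusion follows from Lemma 4 and (9). ∎

**Proof of Theorem 1.** For degenerate $\mu$, B2 holds and every $c_{\mathcal I}$ is constant, so Theorem 2(i) applies. Its proof gives $\liminf\ell_n\ge0$. Lemma 1 with $g=0$ and $\psi=1/H$ gives $\limsup\ell_n\le0$. ∎

**Proof of the Remark.** Choose a set of positive $\mu$ measure on which $P_0|\log H(\cdot|\eta)|$ is bounded. Apply Jensen's inequality to the measure $\prod_jH(I_j|\eta)\mu(d\eta)$, normalized on that set. This shows that $c_{\mathcal I}-\log\bar H$ is $P_0$-integrable. Lemmas 4, 7 and 8 then give $\liminf n^{-1}\log R_n\ge0$. The proof of Theorem 2(i) goes through with $\psi=1$. ∎

**Proof of Corollary 1.** We first verify B2 with $t=a_0$. Write $a=a_0+b\zeta$, where $\zeta\sim N(0,1/\kappa)$ is independent of $b$. For $y\le t$ put $x=(y-a_0)/b\le0$. Then $H(y|\eta)=\Psi(x-\zeta)$ and $H(t|\eta)=\Psi(-\zeta)$.

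The region $\zeta\le0$ contributes at most $2^{1+r}\bar H(y)$ to the integral in B2. For $\zeta>0$, log-concavity of $\Psi$ gives

$$\frac{H(y|\eta)}{H(t|\eta)}\le\frac{\Psi(x)}{\Psi(0)}=2\Psi(x). \tag{10}$$

Since $\bar H(y)\ge E\Psi(x)/2$, this region contributes at most $4\bar H(y)E\{\Psi(-\zeta)^{-r}\}$. The last expectation is finite for $r<\kappa$. Hence B2 holds.

Next we compute the cost of a family of $k\ge1$ intervals. It is bounded on every half-line $[y_0,\infty)$, so only $y\to-\infty$ matters.

In case (a), $e^{-|\zeta|}\le\Psi(x-\zeta)/\Psi(x)\le e^{|\zeta|}$. The density of $\zeta$ given $T_0\le y$ is therefore bounded below on $[-1,1]$, uniformly in $y$. So $c_{\mathcal I}$ is bounded.

In case (b), given $T_1,\ldots,T_k$, the variable $T_0$ is normal with variance $b^2(\kappa+k+1)/(\kappa+k)$. Its mean is bounded when $T_j\in I_j$ for all $j$. Comparing this normal tail with the one for $k=0$, we find

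$$c_{\mathcal I}(y)\sim d_k\frac{y^2}{2b^2},\qquad d_k=\frac1{\kappa+1}-\frac1{\kappa+k+1}. \tag{11}$$

In case (c), the conditional law of $T_0$ is a Student law with $k$ more degrees of freedom than its marginal law. When $T_j\in I_j$ for all $j$, its location is bounded and its scale is bounded above and below. So $c_{\mathcal I}(y)=k\log|y|+O(1)$.

It remains to remove the minimum from (4). Let $\phi\ge0$ be finite and nonincreasing, with $\int\min(\phi,1/F_0)\,dP_0<\infty$. If $\phi(y)F_0(y)>1$, the part of this integral over $(-\infty,y]$ is at least one. That is impossible when $F_0(y)$ is small, so $\phi\le1/F_0$ there, and $P_0\phi<\infty$. Apply this to $\phi(y)=y^21_{\{y<0\}}$ and to $\phi(y)=\log(1+|y|)1_{\{y<0\}}$, and use Theorem 2. For necessity, take the family consisting of one visible interval. ∎

Theorem 3 needs the exact cost rather than a positive fraction of it.

**Lemma 9.** *In the setting of Theorem 3, (7) holds for every $\rho<1$ when the intervals are compact.*

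**Proof.** Take $t=a_0$. On $\{a\le a_0\}$ we have $H(t|\eta)\ge1/2$, and all moments of $\Lambda(t|\theta)$ are finite. Hence (8), restricted to this event, holds for every $r>0$. The proof of Lemma 6 gives (7) on this event with $\rho=r/(k+1+r)$, which is arbitrarily close to one.

On $\{a>a_0\}$, Lemma 5 with $r=0$ and (10) give, for $y\le t$,

$$E[f^w(y|\theta)\,|\,\theta,\eta]\le Ch(y|\theta)\{1+\Lambda(t|\theta)\}\,\Phi\Big(\frac{y-a_0}b\Big).$$

As $y\to-\infty$, the logarithm of $\Phi((y-a_0)/b)/\bar H(y)$ is asymptotic to $-d_\infty y^2/(2b^2)$, where $d_\infty=1/(\kappa+1)>d_k$. By (11), $e^{c_{\mathcal I}(y)}\Phi((y-a_0)/b)/\bar H(y)$ is bounded. So this event also contributes a finite amount to (7). ∎

**Proof of Theorem 3.** Since $w_0>0$, we have $M_n\to-\infty$ a.s. By (11), $c_{\mathcal I}(M_n)/n=\{1+o(1)\}d_kZ_n$ for a family of $k$ intervals, where $d_0=0$. The proof has five steps.

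*Step 1. An enlarged parameter space.* Let $\Xi$ be the set of pairs $\xi=(\theta,q)$, where $q\ge0$ is nondecreasing and right continuous on $R$ and $\int q(x)f(x|\theta)\,dx\le1$. Give $\Xi$ the separable metrizable topology in which $\theta$ converges and $q$ converges at continuity points. We map $(\theta,w)$ to $(\theta,w/v(\theta,w))$, and apply $\ell_n$ to subsets of $\Xi$ through this map.

Since $q(x)\le1/\{1-F(x|\theta)\}$, Helly's theorem and Fatou's lemma show that $\Xi_B=\{\xi:|\theta|\le B\}$ is compact. Let $P_\xi$ be the probability measure on $[-\infty,\infty]$ with density $qf(\cdot|\theta)$ on $R$ and the remaining mass at $+\infty$. The same bound on $q$ shows that $\xi\mapsto P_\xi$ is weakly continuous. By Theorem 4, $K(\xi)=K(P_0,P_\xi)$ is lower semicontinuous. So is the number $k(\xi)\le\infty$ of points of increase of $q$.

For the Student family, uniformly in $q$,

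$$P_\xi[-1,1]\le\frac{F(1|\theta)-F(-1|\theta)}{1-F(1|\theta)}\to0\qquad\text{as }|\theta|\to\infty.$$

Take $g$ to be a large multiple of $1_{[-1,1]}$ in Theorem 4, and in Lemma 1 with $\psi=1/\bar H$. We see that for each integer $\beta$ there is a $B$ such that

$$K\ge\beta\ \text{ on }\Xi\setminus\Xi_B,\qquad\limsup_n\ell_n(\Xi\setminus\Xi_B)\le-\beta\quad a.s. \tag{12}$$

*Step 2. The minimizers.* For $0\le z\le\infty$ put $J_z(\xi)=K(\xi)+zd_{k(\xi)}$, with $\infty\cdot0=0$. This function is lower semicontinuous, and $J_z(\theta_0,1)\le-\log v_0$. By (12), it attains its minimum $j(z)$ on a nonempty compact set $\Xi(z)$.

A minimizer has $\int q(x)f(x|\theta)\,dx=1$, since otherwise rescaling $q$ would reduce $K$. By Scheffé's lemma, the map $\xi\mapsto(\theta,qf(\cdot|\theta))\in R\times L_1$ is continuous at such points. For $z=0$ we have $j(0)=0$, and every minimizer has density $p_0$.

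For $0<z<\infty$, Lemma 7 with $m$ large gives

$$j(z)\le\frac4{v_0m^2}+zd_\infty-\frac z{\kappa+m}<zd_\infty .$$

So every minimizer has finitely many steps. For $z=\infty$ it has none. Its lowest level is positive, because $K(\xi)<\infty$ and $p_0>0$ everywhere. Since $J_z$ differs from (5) by a constant when $z$ is finite, $\mathcal Q(z)$ is the image of $\Xi(z)$ for every $z>0$. Hence $\mathcal Q(z)$ is nonempty and compact.

As $y\to-\infty$, the ratio $f^u(y|\theta)/f(y|\theta_0)$ has a positive limit, whereas $p_0(y)/f(y|\theta_0)\to0$. So no density in $\mathcal Q(z)$ is $p_0$.

*Step 3. The denominator.* Let $K_k$ be the infimum of $K(P_0,P_{\theta,u})$ over $\theta\in R$ and $u\in\mathcal U_k$. Lemma 8 applies at every $\theta_1$, because $\log t_\nu$ is Lipschitz. So a.s., for all $k$ and all rational $\rho>1$,

$$\liminf_n\,(\ell_n+\rho d_kZ_n)\ge-K_k .$$

By Step 2, and by Lemma 7 when $z=0$, we have $j(z)=\inf_k(K_k+zd_k)$. Hence $\liminf\ell_n\ge-j(z)$ along every subsequence with $Z_n\to z$.

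*Step 4. The numerator.* Fix a countable base for $\Xi$. Let $\xi=(\theta,q)\in\Xi$, let $k\le k(\xi)$ be finite, and let $\beta<K(\xi)$ and $0<\rho<1$ be rational. We claim that $\xi$ has a basic neighborhood $V$ with

$$\limsup_n\,\{\ell_n(V)+\rho d_kZ_n\}\le-\beta\quad a.s. \tag{13}$$

By Theorem 4 there is a continuous $g$ such that $P_0g-\log P_{\xi'}e^g>\beta$ for all $\xi'$ near $\xi$. Choose a family $\mathcal I$ of $k$ intervals across which $q$ increases, with endpoints at continuity points of $q$, and choose $s$ to their left. For $\xi'=(\theta',q')$ near $\xi$, the increments of $q'$ across these intervals are bounded away from zero and $q'(s)$ is bounded. So a small $V$ corresponds to a subset of some $S(\mathcal I,s,\delta)$. Lemmas 1 and 9, with an exponent between $\rho$ and one, give (13). Only countably many statements (12) and (13) arise, so they all hold outside one null set.

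Suppose now that $Z_n\to z$ along a subsequence, and let $O\supset\Xi(z)$ be open. Choose $B$ in (12) for some $\beta>j(z)$. Every $\xi\in\Xi_B\setminus O$ has $J_z(\xi)>j(z)$, so it has a neighborhood satisfying (13) with $\beta+\rho d_kz>j(z)$. Finitely many of these cover $\Xi_B\setminus O$. Thus, along the subsequence,

$$\limsup\ell_n(\Xi\setminus O)<-j(z).$$

With Step 3 this gives $\Pi_n(O)\to1$. The continuity noted in Step 2 now yields (i) and (ii).

*Step 5. The unobserved part.* Let $z=\infty$. For rational $s$ and rational $0<\delta\le1$, apply Lemma 6 to the single interval $(s,\infty)$. Given $T_0$, the variable $T_1$ is normal with mean $(T_0+\kappa a_0)/(\kappa+1)$ and constant variance. So the cost of this interval is at least $y^2/C$ for all sufficiently negative $y$. By Lemma 1 and (9),

$$\Pi_n\{1-w(s)\ge\delta w(s)\}\to0$$

along the subsequence. Off this set, $v(\theta,w)\ge\{1-F(s|\theta)\}/(1+\delta)$. The posterior of $\theta$ is tight by (ii). Letting $s\to-\infty$ and $\delta\to0$ shows that $v\to1$ in posterior probability.

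Given $(\theta,w)$, the posterior law of $N$ is that of $N^*$, reweighted in the binomial plan by the nonincreasing factor $N^{1-\gamma}$. Its mean is therefore at most $n/v$. Since $N\ge n$, Markov's inequality completes the proof of (iii). ∎

## Appendix

**Proof of Lemma 2.** The $Beta(p,q)$ law is stochastically increasing in $p$ and decreasing in $q$. Let $m\ge A$ be an integer. Then $X$ is stochastically larger than a $Beta(p,m)$ variable, whose negative logarithm is a sum of independent exponentials with rates $p,\ldots,p+m-1$. Since $p\le A$, the first bound follows.

For the second, put $\phi(x)=\min(1/x,e^\lambda)(1+|\log x|)^r$, which is nonincreasing on $(0,1]$. The expectation in question is

$$E\{X\phi(X)\}=\frac p{p+q}E\phi(X'),\qquad X'\sim Beta(p+1,q).$$

Now $X'$ is stochastically larger than a $Beta(1,A+1)$ variable, whose density is at most $A+1$. Hence

$$E\phi(X')\le(A+1)\int_0^1\phi(x)\,dx=(A+1)\int_0^\infty\min(1,e^{\lambda-s})(1+s)^r\,ds\le C(1+\lambda)^{r+1}.\qquad∎$$

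**Proof of Lemma 3.** In the gamma representation, $G(\mathcal X)$ is independent of $w$. Therefore

$$\Pr\{w(I_j)\ge x\text{ for all }j\}\,\Pr\{G(\mathcal X)\ge1\}\le\prod_{j=0}^k\Pr\{G(I_j)\ge x\}.$$

With $p=AH(I_j)\le A$,

$$\Pr\{G(I_j)\ge x\}=\frac p{\Gamma(p+1)}\int_x^\infty s^{p-1}e^{-s}\,ds\le2p\{|\log x|+\Gamma(A+1)\}.\qquad∎$$

**Proof of Lemma 4.** For $B>0$ let $E_n=\{Y_n<M_{n-1},\ c(Y_n)\ge Bn\}$, with $M_0=\infty$. Put $m(y)=\lfloor c(y)/B\rfloor$. Then

$$\sum_n\Pr(E_n)=\int\sum_{n=1}^{m(y)}\{1-F_0(y)\}^{n-1}\,dP_0(y).$$

The inner sum lies between $(1-e^{-1})\min(m,1/F_0)$ and $\min(m,1/F_0)$. So, whatever $B$ is, the series converges exactly when the integral in the lemma does.

If it converges, then a.s. $c(M_n)<Bn$ at all large record times $n$. There are infinitely many records and $M_n$ is constant between them, so the inequality holds for all large $n$. Let $B\downarrow0$.

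Suppose it diverges. For $i<j$, the event $E_j$ implies that $Y_j$ is the smallest of $Y_{i+1},\ldots,Y_j$ and that $c(Y_j)\ge B(j-i)$. Hence $\Pr(E_i\cap E_j)\le\Pr(E_i)\Pr(E_{j-i})$. By Theorem 5, $E_n$ occurs infinitely often with probability at least $1/2$. By the Hewitt-Savage law, $\limsup c(M_n)/n$ is a.s. constant. It is therefore at least $B$, for every $B$. ∎

**Proof of Proposition 1.** Since $P_0|\log w_0|\le1/(ev_0)$, it suffices by (1) to show that $P_0|\log w|=\infty$ a.s. We combine the thinness of Dirichlet tails (compare Doss and Sellke (1982)) with an argument of Jeulin (1982).

The variable $w(y)$ is $Beta(p,A-p)$ with $p=AH(y)$. As $y\downarrow\inf\mathcal X$, we have $p\to0$ and $\Pr\{w(y)\le e^{-x/p}\}\to e^{-x}$ for each $x>0$. Thus $p|\log w(y)|$ has an exponential limit law. Consequently, for any event $\Omega$ of positive probability, there is an $\epsilon>0$ such that

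$$E\{1_\Omega|\log w(y)|\}\ge\epsilon/H(y)$$

for all $y$ near $\inf\mathcal X$. Integrating against $P_0$ gives $E\{1_\Omega P_0|\log w|\}=\infty$. So the event $\{P_0|\log w|\le C\}$ is null for every $C$. ∎
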